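\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\done}{\hfill$\blacksquare$}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Tr}{Tr}

\title{The Worst Case of Mahalanobis Pairwise Matching for an Incidence Outcome with Randomly Sampled Subjects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
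We study how much optimal Mahalanobis pair matching can lose to complete randomization in a two-arm experiment with a binary outcome. The $2n$ subjects are sampled independently from a population with $d$ covariates, and the mean squared error of the difference in means is averaged over the sample. Our main result concerns the largest ratio of the two errors over all populations and response models, which may depend on $n$. When the matching minimizes the sum of distances, this ratio is $2-\exp(-\Theta(\min\{d,\log n\}))$ as $\min\{d,\log n\}$ grows. When it minimizes the sum of squared distances, the same lower bound holds and the ratio is at most $2-\exp(-O(d^2\log d))$. The ratio can approach two even if there are $O(\log n)$ pairwise independent fair binary covariates and the response is logistic in the first of them. Almost every pair then disagrees on the only covariate that matters. For squared distances, three covariates and a logistic response already allow a limiting ratio of $61/48$.
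\end{abstract}

\section{Introduction}\label{sec:intro}

We ask how much precision can be lost by pairing similar subjects before a two-arm experiment with an \emph{incidence} (binary) response. Each of $2n$ subjects has $d$ covariates, observed before assignment. The \emph{pairwise matching} design (PM) of \citet{Greevy2004} forms the $n$ pairs of least total Mahalanobis distance and treats one randomly chosen member of each pair. Its benchmark is the \emph{balanced complete randomization design} (BCRD), which treats a uniformly random half of the subjects.

\citet{KKA2022} proved that PM has the least mean squared error (MSE) among even-sized block designs, BCRD included, when the subjects can be sorted by risk. With several covariates the order is unknown, and they recommend Mahalanobis matching as a substitute. They observe that random matches tie with BCRD and that worse-than-random matches lose to it. They find no sign of the latter in the simulations they report, and they close by asking for a theory of Mahalanobis matching when $d>1$ and for a measure of its risk relative to BCRD.

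No pairing can more than double the MSE of BCRD. If the covariates are fixed and the response model is chosen after seeing the pairs, nearly this factor is reached for a trivial reason: one gives the two members of each pair opposite risks. Worst cases for fixed covariates are studied by \citet{Kallus2018}. The question is different when the population and the response model come first and the subjects are then sampled at random. The response model cannot react to the pairs, and subjects who land close together tend to be paired with each other.

In that setting it is classical that the comparison is decided by a within-pair correlation \citep{Imai2008}. \citet{Savje2015} shows that pairing on one binary covariate does no harm. For a fixed regular population the matches become exact as $n\to\infty$, and PM is asymptotically at least as precise as BCRD \citep{BRS2022}. \citet{Cytrynbaum2026} shows that for every matching rule the worst-case excess over the efficiency bound is at least of order $n^{-2/d}$. This limits the gain from matching but does not show a loss. \citet[Section 3.2]{PM2022} exhibit specially constructed blocking rules that do harm under random sampling. They suggest that, for procedures which group like with like, a tie with BCRD is a reasonable worst case. We know of no published result that determines how negative the within-pair correlation of optimal matching can be.

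We determine it up to the constant in the exponent when the sum of distances is minimized. The worst correlation lies at distance $\exp(-\Theta(\min\{d,\log n\}))$ from $-1$, and a logistic model in one covariate suffices. The examples come from algebraic curves over finite fields. The opposing bound holds for every population, with no density, moment or smoothness condition. For squared distances the same examples work, but our opposing bound has $d^2\log d$ in place of $d$, and we do not close this gap. All our examples use populations that depend on $n$. Section~\ref{sec:model} defines the model and the designs, Section~\ref{sec:results} states the results and Section~\ref{sec:discussion} discusses them. The proofs are in the Supplementary Material.

\section{Our Model and Designs}\label{sec:model}

Let $n\ge2$ and $N:=2n$. The covariate vectors $\x_1,\dots,\x_N$ are independent draws from a distribution on $\R^d$, the \emph{population}. We write $x^{(1)}$ for the first coordinate of $\x$. A \emph{response model} is a pair of Borel functions $p_T,p_C:\R^d\to[0,1]$. Given the covariates and the assignment $\boldsymbol W\in\{-1,+1\}^N$, the responses $Y_i$ are independent Bernoulli variables, with mean $p_T(\x_i)$ if $W_i=+1$ and $p_C(\x_i)$ otherwise. The model is \emph{logistic} if this mean is $\mathrm{expit}(\beta_0+\boldsymbol\beta^\top\x_i+\beta_TW_i)$. The estimand and estimator are
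\[
\tau:=\frac1N\sum_{i=1}^N\big(p_T(\x_i)-p_C(\x_i)\big),\qquad \hat\tau:=\frac1n\sum_{i=1}^NW_iY_i .
\]

Let $Q:=\sum_i(\x_i-\bar\x)(\x_i-\bar\x)^\top$, with Moore--Penrose inverse $Q^+$. Up to a constant factor, the sample Mahalanobis distance is
\[
D(\x,\x'):=\big((\x-\x')^\top Q^+(\x-\x')\big)^{1/2}.
\]
It is a Euclidean metric on the affine hull of the sample. For $\gamma\in\{1,2\}$, PM uses a perfect matching $\M$ that minimizes $\sum_{\langle i,j\rangle\in\M}D(\x_i,\x_j)^\gamma$, and randomizes independently within the pairs. The choice $\gamma=1$ minimizes the total distance, and $\gamma=2$ is the choice of \citet{KKA2022}. Ties may be broken by any measurable rule, possibly randomized, before assignment.

Put $v:=p_T+p_C$ and $v_i:=v(\x_i)$. By Equation 4 of \citet{KKA2022}, the MSE given the covariates is
\[
\frac1{4n^2}\Big(\boldsymbol v^\top\Var[\boldsymbol W]\,\boldsymbol v+2\sum_{i=1}^N\big(p_T(1-p_T)+p_C(1-p_C)\big)(\x_i)\Big).
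\]
The quadratic form equals $\sum_{\M}(v_i-v_j)^2$ under PM and $\frac N{N-1}\sum_i(v_i-\bar v)^2$ under BCRD. From now on $\MSE$ denotes the average of this expression over the covariates. The two designs tie if $v$ is almost surely constant, so we assume $\Var v>0$. With $f:=v-\E v$ and $f_i:=f(\x_i)$, define
\[
\rho:=\frac{\E\sum_{\langle i,j\rangle\in\M}f_if_j}{n\Var v},\qquad
R^2:=\frac{\Var v}{\Var v+2\,\E[p_T(1-p_T)+p_C(1-p_C)]}.
\]
Thus $\rho\in[-1,1]$ is the within-pair correlation of the risks. When $p_T=p_C$, $R^2$ is the share of the response variance explained by the covariates. The two quadratic forms have means $N(1-\rho)\Var v$ and $N\Var v$, so
\begin{equation}\label{eq:ratio}
\frac{\MSE[\hat\tau_{PM}]}{\MSE[\hat\tau_{BCRD}]}=1-\rho R^2 .
\end{equation}
We write $H_\gamma(d,n)$ for the supremum of this ratio over all populations with at most $d$ covariates and all response models.

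\section{Theoretical Results}\label{sec:results}

Throughout, $c$ and $C$ denote positive absolute constants, which may change between occurrences. Our main result is deduced from the next two in Section~\ref{app:main}.

\begin{theorem}[The worst case of Mahalanobis PM]\label{thm:main}
For all $d\ge1$ and $n\ge2$, with $t:=\min\{d,\log n\}$,
\begin{align*}
2-Ce^{-ct}&\le H_1(d,n)\le 2-e^{-Ct},\\
2-Ce^{-ct}&\le H_2(d,n)\le 2-\max\big\{n^{-1},\,e^{-Cd^2\log(2d)}\big\}.
\end{align*}
Both lower bounds remain true if the supremum is restricted to logistic models in the first covariate.
\end{theorem}

The lower bounds come from the following examples, constructed in Sections~\ref{app:code} and~\ref{app:example}.

\begin{theorem}[PM can mismatch the only relevant covariate]\label{thm:example}
Let $\gamma\in\{1,2\}$.
\begin{enumerate}
\item[(a)] For every sufficiently large $n$ there is a population with $d\le C\log n$ pairwise independent covariates, each uniform on $\{-1,+1\}$, such that
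\[
\rho\le-1+n^{-1/53}
\]
for every response model that depends on $\x$ only through $x^{(1)}$.
\item[(b)] For every sufficiently large integer $g$ and every $n\ge2^{105g}$ there is a finitely supported population with $d=81900g+1$ covariates, in which $x^{(1)}$ is positive or negative with probability $1/2$ each, such that
\[
\rho\le-1+4^{-g}
\]
for every response model that depends on $\x$ only through the sign of $x^{(1)}$.
\end{enumerate}
\end{theorem}

The population in part (a) has no outliers and has identity covariance. The covariate that determines the risk is observed and is one of those matched on. Even so, almost every pair joins a high-risk subject to a low-risk subject. For the logistic model with $\beta_0=\beta_T=0$ and $\beta_1=2$ we have $R^2=\tanh^2(1)\approx0.58$. The ratio in Equation~\ref{eq:ratio} then tends to about $1.58$, while matching on $x^{(1)}$ alone would give about $0.42$. Part (b) shows that with a fixed, large number of covariates the worst case stays close to two however many subjects are enrolled.

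In the other direction, some pairs must have risks that do not cancel. We prove this in Sections~\ref{app:cells} and~\ref{app:bound}.

\begin{theorem}[A limit on the harm in every population]\label{thm:bound}
For every $n\ge2$, every population on $\R^d$ and every response model,
\[
1+\rho\ge e^{-Cd}\quad\text{if }\gamma=1,\qquad\qquad
1+\rho\ge e^{-Cd^2\log(2d)}\quad\text{if }\gamma=2 .
\]
\end{theorem}

\begin{remark}[Exact optimality is not needed]
The proof of Theorem~\ref{thm:bound} uses only that no exchange of partners between two pairs lowers the cost. It therefore covers all matchings that are 2-swap stable in the sense of \citet{Cytrynbaum2026}.
\end{remark}

\begin{remark}[Random sampling is needed]
Fix any distinct covariate vectors. Put $p_T=p_C=0$ on one member of each pair and $p_T=p_C=1$ on the other. The ratio of the conditional MSEs is then $2-1/n$ in every dimension.
\end{remark}

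The constants in Theorem~\ref{thm:example} are very large. The last result, proved in Section~\ref{app:three}, shows that the squared-distance procedure can lose a substantial amount in low dimension too.

\begin{theorem}[Three covariates can cost 27\%]\label{thm:three}
Let $\gamma=2$. There are populations on $\R^3$ and logistic models in the first covariate, one of each for every $n$, such that
\[
\lim_{n\to\infty}\frac{\MSE[\hat\tau_{PM}]}{\MSE[\hat\tau_{BCRD}]}=\frac{61}{48}.
\]
\end{theorem}

\section{Discussion}\label{sec:discussion}

The superiority of PM over BCRD for sorted subjects does not carry over to Mahalanobis matching, even on average over random subjects and under a logistic model. Without assumptions on the population, the trivial guarantee of a factor of two can be improved only by an amount exponentially small in $\min\{d,\log n\}$. Bounded, pairwise independent covariates do not restore any factor below two.

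These are worst-case statements, and they do not contradict the gains in the simulations of \citet{KKA2022}. The covariates of Theorem~\ref{thm:example}(a) are far from mutually independent, and the other populations contain widely separated scales. In all our examples the harm can be seen before any response is collected, because the pairs disagree too often on the sign of an observed covariate. It is therefore worth checking the within-pair correlation of each plausible risk score after matching.

Three questions remain. The first is whether $d^2\log d$ can be replaced by $d$ when $\gamma=2$. The loss in our proof arises because our exchange argument lets an isolated set of subjects have on the order of $d$ outside partners under squared distances, against two under plain distances. The second is the best constant in the exponent. The third is how much harm is possible when the covariates are mutually independent.

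\pagebreak
\appendix
\begin{center}{\LARGE Supplementary Material}\end{center}

\section{Proofs}

\subsection{Few Pairs Leave an Isolated Set}\label{app:exits}

Let $S$ be a finite family of points in a Euclidean space, with repetitions allowed, and let $0<\delta<1$. A nonempty subfamily $A$ is \emph{$\delta$-isolated in $S$} if either $A=S$, or $r:=\dist(A,S\setminus A)$ is positive and $\diam A\le\delta r$.

Two $\delta$-isolated sets $A,A'$ are nested or disjoint. Otherwise each contains a point inside and a point outside the other, so $r\le\diam A'\le\delta r'$ and likewise $r'\le\delta r$, which is impossible. In particular, $m\ge1$ points have fewer than $2m$ isolated subsets.

Put $(\delta_1,\kappa_1):=(1/12,\,2)$ and $(\delta_2,\kappa_2):=(1/(6d),\,4d)$.

\begin{lemma}\label{lem:exits}
Let $S$ be any set of subjects, and let $A$ be $\delta_\gamma$-isolated in $S$ for the metric $D$. Then at most $\kappa_\gamma$ pairs of $\M$ join $A$ to $S\setminus A$.
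\end{lemma}

\noindent\emph{Proof.} Assume $A\ne S$ and write $\delta=\delta_\gamma$. Use the Euclidean structure of $D$, with the origin at a point of $A$. Let the pairs be $(a_i,b_i)$, $i=1,\dots,\kappa$, with $a_i\in A$. Then $|a_i|\le\delta r$ and $|b_i|\ge r$. Put $u_i:=b_i/|b_i|$. For $i\ne j$, optimality gives
\begin{equation}\label{eq:swap}
|a_i-b_i|^\gamma+|a_j-b_j|^\gamma\le|a_i-a_j|^\gamma+|b_i-b_j|^\gamma .
\end{equation}

Let $\gamma=1$ and $|b_i|\le|b_j|$. Then
\[
|b_i|+|b_j|\le|b_i-b_j|+3\delta r\le|b_j|-|b_i|+|b_i|\,|u_i-u_j|+3\delta|b_i| .
\]
So $|u_i-u_j|\ge7/4$, and $u_i\cdot u_j<-1/2$. Three such unit vectors would have a sum of negative squared length. Hence $\kappa\le2$.

Let $\gamma=2$. Inequality~\ref{eq:swap} says $(b_i-a_j)\cdot(b_j-a_i)\le0$, so
\[
b_i\cdot b_j\le a_i\cdot b_i+a_j\cdot b_j-a_i\cdot a_j\le3\delta|b_i||b_j| .
\]
Thus $t_{ij}:=u_i\cdot u_j\le\alpha:=1/(2d)$ for $i\neq j$. We use the polynomial method of \citet{DGS1977}. The Gram matrix $(t_{ij})$ has trace $\kappa$ and rank at most $d$, so $\sum t_{ij}^2\ge\kappa^2/d$. Also $\sum t_{ij}\ge0$. In the next sum only the diagonal terms can be positive, so
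\[
2\kappa\ge\sum_{i,j}(t_{ij}+1)(t_{ij}-\alpha)\ge\kappa^2/d-\alpha\kappa^2=\kappa^2/(2d).
\]
Hence $\kappa\le4d$. \done

\subsection{A Code Whose Nearest Neighbors Disagree in the First Coordinate}\label{app:code}

The pigeonhole argument on divisor classes below follows \citet{ABV2001}, who used curves to obtain codes with exponentially many words of minimum weight. The idea of placing many short words in a coset of a code of larger minimum distance appears in \citet{DMS2003}.

\begin{lemma}\label{lem:code}
For every sufficiently large $g$, with $d=81900g+1$, there are an elementary abelian $2$-group $\mathcal A$ of order $2^{108g+1}$, a map $\z:\mathcal A\to\{-1,+1\}^d$, a set $\mathcal K\subset\mathcal A$ with $|\mathcal K|\ge200^g$ and an integer $1\le\ell<d$ with these properties.
\begin{enumerate}
\item[(i)] If $F$ is uniform on $\mathcal A$, the coordinates of $\z(F)$ are pairwise independent fair signs.
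\item[(ii)] If $F\ne F'$, the Hamming distance between $\z(F)$ and $\z(F')$ is at least $\ell$. It is at least $\ell+1$ if their first coordinates agree.
\item[(iii)] If $F-F'\in\mathcal K$, this distance is exactly $\ell$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} Let $N_q(g)$ be the largest number of rational points on a smooth, projective, geometrically irreducible curve of genus $g$ over $\F_q$. Theorem 1.2 of \citet{Elkies2004} states that, for $q$ an even square,
\[
\liminf_{g\to\infty}\frac{N_q(g)}g\ge\frac{\sqrt q-1}{2+\log2/\log q}.
\]
Take $q=2^{12}$. The right side exceeds $30$, so for every large $g$ there is a curve of genus $g$ with distinct rational points $P_0,P_1,\dots,P_{20g}$. We use three standard facts \citep[Chapters 1 and 5]{Stichtenoth2009}.
\begin{itemize}
\item If $\deg G\ge2g-1$, the space $\mathcal L(G):=\{F\neq0:\mathrm{div}F+G\ge0\}\cup\{0\}$ has dimension $\deg G+1-g$ (Riemann--Roch).
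\item There are at most $(1+\sqrt q)^{2g}=4225^g$ divisor classes of any given degree (Hasse--Weil).
\item Every class contains a divisor whose support avoids a given finite set (weak approximation).
\end{itemize}

Consider the divisors $\sum_{j\in J}P_j$ with $J\subset\{1,\dots,20g\}$ and $|J|=10g$. For large $g$, one class contains at least
\[
\binom{20g}{10g}4225^{-g}\ge\frac{248^g}{20g+1}\ge200^g
\]
of them. Choose $G$ in this class with support avoiding $P_0,\dots,P_{20g}$. Then $\dim\mathcal L(G)=9g+1$. Since $10g-3\ge2g-1$, evaluation at any three of the points maps $\mathcal L(G)$ onto $\F_q^3$.

Let $\mathcal A:=\{F\in\mathcal L(G):F(P_0)\in\F_2\}$, a group of order $2q^{9g}$. Let $\Tr:\F_q\to\F_2$ be the trace. The first coordinate of $\z(F)$ is $(-1)^{F(P_0)}$, and the others are
\[
(-1)^{\Tr(\alpha F(P_j))},\qquad 1\le j\le20g,\quad\alpha\in\F_q\setminus\{0\}.
\]
There are $1+20g\cdot4095=d$ coordinates. For uniform $F$ and distinct $j,k\ge1$, the triple $(F(P_0),F(P_j),F(P_k))$ is uniform on $\F_2\times\F_q^2$. So every coordinate, and every product of two different coordinates, has mean zero. This is (i).

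Write $\Delta=F-F'\ne0$. The Hamming distance between $\z(F)$ and $\z(F')$ equals
\[
\mathbf 1\{\Delta(P_0)\ne0\}+\tfrac q2\,\#\{j\ge1:\Delta(P_j)\ne0\}.
\]
The divisor $\mathrm{div}\Delta+G$ is effective of degree $10g$, so $\Delta$ vanishes at no more than $10g$ of $P_0,\dots,P_{20g}$. If $\Delta(P_0)=1$, the distance is at least $\ell:=5gq+1$. If $\Delta(P_0)=0$, it is at least $(10g+1)q/2\ge\ell+1$. This is (ii).

Each $J$ whose divisor lies in the chosen class gives a function with divisor $\sum_{j\in J}P_j-G$. Among our points it vanishes exactly on $\{P_j:j\in J\}$. Scale it to have value $1$ at $P_0$. These functions are distinct, and we let $\mathcal K$ be the set of them. This gives (iii). \done

\subsection{PM Can Mismatch the Only Relevant Covariate}\label{app:example}

We prove both parts of Theorem~\ref{thm:example} together. Implied constants are absolute and $g$ is large.

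\paragraph{The populations.} With probability $\varepsilon$ a subject is an \emph{anchor}, and its covariate vector is uniform on $\{-\omega,+\omega\}^d$. Otherwise it is \emph{ordinary}, with covariate vector
\[
\z(F)+100d^{3/2}(J-1)\,\boldsymbol e_2 .
\]
Here $F$ is uniform on $\mathcal A$, $J$ is independent and uniform on $\{1,\dots,L\}$, and $\boldsymbol e_2$ is the second coordinate vector. The parameters are as follows.
\begin{itemize}
\item In part (a), $g$ is the least integer with $n\le2^{105g}$, $\varepsilon=0$ and $L=1$. The population is then the law of $\z(F)$.
\item In part (b), $\varepsilon=8^{-g}$, $L=\lceil n2^{-105g}\rceil$, and $\omega$ is sufficiently large given $n$ and $g$.
\end{itemize}
In both cases $N\ge2^{105(g-1)}$, and the expected number of subjects at each ordinary support point satisfies
\[
\lambda:=\frac{N(1-\varepsilon)}{L|\mathcal A|}\in\big[2^{-105}8^{-g},\ 8^{-g}\big].
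\]
In particular $L=O(N2^{-105g})$.

Call a pair \emph{concordant} if its members agree on the sign of $x^{(1)}$. That sign is fair and $f$ is a multiple of it, so $1+\rho$ is twice the expected fraction of concordant pairs.

\paragraph{The metric is nearly Euclidean.} Suppose a random vector $V$ has mean zero, identity covariance and $\E V_j^2V_k^2\le a$ for all $j,k$. The covariance matrix $\hat\Sigma$ of $N$ independent copies, with divisor $N$, satisfies
\[
\E\|\hat\Sigma-I\|\le d\sqrt{a/N}+d/N .
\]
The first term bounds the Frobenius error of the second moment matrix, and the second is $\E|\bar V|^2$. In part (a) this applies to $Q/N$ with $a=1$, by Lemma~\ref{lem:code}(i). In part (b), as $\omega\to\infty$, $Q/(N\varepsilon\omega^2)$ converges uniformly over samples to such a matrix $\hat\Sigma$ with $a=8^g$. Here $V$ is zero for ordinary subjects and is $\x/(\omega\sqrt\varepsilon)$ for anchors.

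So in both cases there is a number $\sigma>0$ with $\E\|Q/\sigma-I\|\le25^{-g}$. The event
\[
\mathcal E:=\{\|Q/\sigma-I\|\le5^{-g}\}
\]
fails with probability at most $5^{-g}$.

\paragraph{Most subjects can be paired at distance $\ell$.} Join two ordinary subjects if they have the same $J$ and their values of $F$ differ by an element of $\mathcal K$. By Lemma~\ref{lem:code}(ii) and (iii), every edge joins opposite signs of $x^{(1)}$, so the graph is bipartite. The degree of an ordinary subject is binomial with mean
\[
\nu=\tfrac{N-1}N\lambda|\mathcal K|\ge c\,25^g .
\]
Give every edge weight $1/\nu$. The expected total weight is half the expected number of ordinary subjects. Now lower the weights until the total at each vertex is at most one. The expected loss is at most $N\,\E(\mathrm{degree}/\nu-1)_+\le N/(2\sqrt\nu)$.

A bipartite graph has a matching at least as large as any fractional matching. Let $U$ be the number of ordinary subjects missed by a maximum matching of our graph. Then
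\[
\E U\le N/\sqrt\nu=O(N5^{-g}).
\]

\paragraph{The optimal matching.} Work on $\mathcal E$. The ordinary subjects with a given $J$ have Euclidean diameter at most $2\sqrt d$, and they are at Euclidean distance at least $98d^{3/2}$ from all other subjects. If there are any, they form a $\delta_\gamma$-isolated set for $D$. Let $\mathcal V$ be the set of ordinary subjects whose partner in $\M$ is ordinary with the same $J$. By Lemma~\ref{lem:exits}, at most $4dL$ ordinary subjects lie outside $\mathcal V$.

Within $\mathcal V$, give a pair with equal $J$ and Hamming distance $h$ the cost $\phi(h):=h^{\gamma/2}$. Then $\phi(h)\le d$ and $\phi(\ell+1)-\phi(\ell)\ge1/(2\sqrt d)$. Build a second perfect matching $\M'$ of $\mathcal V$. Keep the edges of the maximum matching that lie within $\mathcal V$, and pair the remaining subjects arbitrarily within each value of $J$. This is possible because each value of $J$ occurs an even number of times in $\mathcal V$. At most $U+4dL$ subjects remain, so
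\[
\phi(\M')\le\tfrac12|\mathcal V|\,\phi(\ell)+\tfrac12(U+4dL)\,d .
\]
The restriction $\M_{\mathcal V}$ of $\M$ to $\mathcal V$ minimizes the sum of $D^\gamma$ on $\mathcal V$. On $\mathcal E$ this gives
\[
\phi(\M_{\mathcal V})\le\frac{1+5^{-g}}{1-5^{-g}}\,\phi(\M')\le\phi(\M')+3\cdot5^{-g}nd .
\]
Let $n_0$ count the pairs of $\M_{\mathcal V}$ with identical covariates, and $n_1$ its other concordant pairs. By Lemma~\ref{lem:code}(ii),
\[
\phi(\M_{\mathcal V})\ge\big(\tfrac12|\mathcal V|-n_0\big)\phi(\ell)+\frac{n_1}{2\sqrt d}.
\]
The last three displays yield
\[
n_1\le2d^{3/2}\big(n_0+U/2+2dL+3\cdot5^{-g}n\big).
\]

The expected number of all pairs of ordinary subjects with identical covariates is at most $n\lambda$, and this number bounds $n_0$. On $\mathcal E$, the number of concordant pairs in $\M$ is at most $n_0+n_1+4dL$ plus the number of anchors. Taking expectations and adding $\P(\mathcal E^c)$, we obtain
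\[
1+\rho=O(d^{3/2}5^{-g})\le4^{-g}
\]
for large $g$. This proves (b). In (a) we have $g\le C\log n$ and $4^{-g}\le n^{-2/105}\le n^{-1/53}$. \done

\subsection{A Partition of the Covariate Space}\label{app:cells}

The next lemma is a version of the approximate Voronoi diagram of \citet{HP2001}. We need a number of cells that is linear in the number of points, however many scales those points occupy.

\begin{lemma}\label{lem:cells}
Let $T$ be a family of $m\ge0$ points in a Euclidean space of dimension at most $d$, and let $0<\delta<1$. The points of the space not occupied by $T$ can be partitioned into at most $(m+1)(C/\delta)^{4d}$ Borel cells with the following property. For every finite nonempty family $Z$ within one cell there is $I\subseteq T$ such that $I\cup Z$ is $\delta$-isolated in $T\cup Z$, and $I$ is empty or $\delta$-isolated in $T\cup Z$.
\end{lemma}

\noindent\emph{Proof.} If $m=0$, use one cell. Otherwise list the distinct points of $T$ as $t_1,t_2,\dots$, each time choosing a point farthest from those already listed \citep{Gonzalez1985}. Put $r_1:=\infty$ and $r_i:=\dist(t_i,\{t_1,\dots,t_{i-1}\})$. The $r_i$ are nonincreasing. For every $a>0$, each point of $T$ is at distance less than $a$ from the net $\{t_i:r_i\ge a\}$.

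Let $\Lambda:=4+3/\delta$. For an unoccupied point $x$, put $r=r(x):=\dist(x,T)$. Say that $x$ is of \emph{type $i$}, where $i\ge2$, if $i$ is the least index with
\[
|x-t_i|\le\Lambda r\qquad\text{and}\qquad r/\Lambda\le r_i\le2\Lambda r .
\]
The points of type $i$ lie within $\Lambda^2r_i$ of $t_i$, and at distance at least $r_i/(2\Lambda)$ from $T$. By the volume bound for covering a ball, they can be cut into at most $(C\Lambda^3/\delta)^d$ cells of diameter at most $\delta r_i/(2\Lambda)$. For these cells $I=\emptyset$ works.

Now let $x$ have no type, and consider the net with $a=r/\Lambda$. It has a point within $r+r/\Lambda\le\Lambda r$ of $x$. It cannot have two points within $\Lambda r$ of $x$, because the later of the two would give $x$ a type. Let $t$ be the unique such net point, and let $I(x)$ consist of the members of $T$ at distance less than $r/\Lambda$ from $t$. Every other member of $T$ is farther than $(\Lambda-1)r$ from $x$. So $I(x)$ contains the nearest point to $x$ and lies within $2r$ of $x$. Thus
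\begin{equation}\label{eq:inner}
\dist(x,I(x))=r,\qquad\diam I(x)\le2r/\Lambda,\qquad\dist(I(x),T\setminus I(x))\ge(\Lambda-3)r,
\end{equation}
where the distance to the empty set is infinite. In particular $I(x)$ is $\delta$-isolated in $T$, so it takes fewer than $2m$ values. Form one cell for each value.

Let $Z$ lie in the cell with value $I$. Let $r_-$ and $r_+$ be the least and greatest values of $r$ on $Z$. By Equation~\ref{eq:inner}, $I$ has diameter at most $2r_-/\Lambda\le\delta r_-$, and it is at distance at least $r_-$ from the rest of $T\cup Z$. The family $I\cup Z$ has diameter at most $3r_+$, and it is at distance at least $(\Lambda-4)r_+=3r_+/\delta$ from $T\setminus I$. Both are therefore $\delta$-isolated. \done

\subsection{A Limit on the Harm in Every Population}\label{app:bound}

Write $\delta=\delta_\gamma$, $\kappa=\kappa_\gamma$ and $k:=2\kappa+1$. Put $B:=(C/\delta)^{4d}$ with a sufficiently large $C$, and $\eta:=(20kB)^{-k}$. We first treat functions with three values.

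\begin{lemma}\label{lem:signs}
Let $s:\R^d\to\{-1,0,+1\}$ be Borel, $s_i:=s(\x_i)$ and $\theta:=\P(s_1\ne0)$. Then
\[
\E\sum_{\langle i,j\rangle\in\M}|s_i+s_j|\ge\eta N\theta .
\]
\end{lemma}

\noindent\emph{Proof.} Call subject $i$ \emph{marked} if $s_i\ne0$, and let $S$ be the set of marked subjects. The sum in the lemma, which we denote by $\Gamma$, counts the marked subjects whose partner does not have the opposite sign.

\paragraph{Few marked subjects.} Suppose $N\theta<L_0:=4(d+1)(k+1)$. We have $\Gamma\ge|\sum_is_i|$. Given $|S|\ge1$, the last sum consists of $|S|$ independent, identically distributed signs, and it vanishes with probability at most $1/2$. Hence
\[
\E\Gamma\ge\tfrac12(1-e^{-N\theta})\ge\tfrac14\min\{1,N\theta\}\ge\frac{N\theta}{4L_0}\ge\eta N\theta .
\]
From now on $N\theta\ge L_0$. In particular $N\ge2k$.

\paragraph{Clusters and groups.} To handle repeated covariate values, give the subjects independent uniform labels in $[0,1]$. A \emph{cluster} is a subset of $S$ of one of two kinds:
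\begin{itemize}
\item a set that is $\delta$-isolated in $S$ for the metric $D$;
\item a nonempty initial segment, in label order, of the marked subjects at one location.
\end{itemize}
The marked subjects at one location form an isolated set, and every isolated set is a union of such sets. So any two clusters are nested or disjoint. Subjects at one location have the same sign. Lemma~\ref{lem:exits} therefore shows, for clusters of either kind, that at most $\kappa$ opposite-sign pairs have exactly one member in the cluster.

A \emph{group} is a set of $k$ marked subjects of the same sign that can be written as $A\setminus I$, where $A$ is a cluster and $I\subset A$ is empty or a cluster. An opposite-sign partner of a member of the group lies in $I$ or in $S\setminus A$. Each case occurs at most $\kappa$ times. Since $k>2\kappa$, every group contains a subject counted by $\Gamma$.

\paragraph{A subject lies in at most $5^k$ groups.} The clusters containing subject $i$ form a chain. Consider the groups $A\setminus I$ that contain $i$. Those with $|A|\le2k$ are all subsets of one set of size at most $2k$, so there are at most $4^k$ of them.

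For the others, let $A_0$ be the smallest cluster that contains $i$ and has more than $2k$ members. Then $A\supseteq A_0$. The set $I$ meets $A_0$ because $|A_0|>k$, and it does not contain $A_0$ because $i\notin I$. So $I\subset A_0$ and $|A|\le|A_0|+k$. This leaves at most $k+1$ choices of $A$. Given $A$, the cluster $I$ has size $|A|-k>|A|/2$. Two such clusters in $A$ would meet, and hence coincide. The total is at most $4^k+k+1\le5^k$.

The definition of a group is symmetric in the subjects, so
\begin{equation}\label{eq:groups}
\E\Gamma\ge5^{-k}\binom Nk\,\P(\{1,\dots,k\}\text{ is a group}).
\end{equation}

\paragraph{Removing the dependence on the metric.} Let $\mathcal T$ denote the covariates and labels of subjects $k+1,\dots,N$. Let $\bar\x_0$, $Q_0$ and $D_0$ be the mean, scatter matrix and Mahalanobis metric computed from these subjects. Let $\mathcal R$ be the set of points $\x$ in their affine hull with $D_0(\x,\bar\x_0)^2\le1/k$. If $\x_1,\dots,\x_k\in\mathcal R$, then
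\[
Q_0\preceq Q\preceq Q_0+\sum_{i\le k}(\x_i-\bar\x_0)(\x_i-\bar\x_0)^\top\preceq2Q_0 .
\]
In that case $D_0/\sqrt2\le D\le D_0$ on the common affine hull. A set that is $\delta/2$-isolated for $D_0$ is then $\delta$-isolated for $D$.

Let $h$ be the leverage of subject $1$ in a regression, with intercept, on the covariates of subjects $1,k+1,\dots,N$. If $\x_1$ is outside the affine hull of the others, then $h=1$. Otherwise $h=a/(1+a)$ with $a=1/(N-k)+D_0(\x_1,\bar\x_0)^2$. So $\x_1\notin\mathcal R$ implies $h\ge1/(k+1)$. The leverages are exchangeable and sum to at most $d+1$. By Markov's inequality,
\[
\P(\x_1\notin\mathcal R)\le\frac{(d+1)(k+1)}{N-k+1}\le\frac\theta2 .
\]
Thus $\pi:=\P(\x_1\in\mathcal R,\ s_1\ne0\mid\mathcal T)$ has $\E\pi\ge\theta/2$.

\paragraph{Groups are frequent.} Fix $\mathcal T$, and let $m$ be its number of marked subjects. Apply Lemma~\ref{lem:cells} to these $m$ points, with parameter $\delta/2$, in the affine hull of $\mathcal T$ with metric $D_0$. Intersect each cell with $\mathcal R\cap\{s=+1\}$ and with $\mathcal R\cap\{s=-1\}$. For each location in $\mathcal R$ occupied by $j\ge1$ marked subjects of $\mathcal T$, add $j+1$ cells, one for each interval into which their labels cut $[0,1]$.

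This gives at most $B(m+1)$ disjoint cells of (covariate, label) values, of total probability $\pi$. If subjects $1,\dots,k$ all fall in one cell, they form a group. For the first kind of cell this follows from Lemma~\ref{lem:cells} and the comparison of the metrics. For the second kind they are consecutive in label order at one location. By convexity,
\[
\P(\{1,\dots,k\}\text{ is a group}\mid\mathcal T)\ge\frac{\pi^k}{(B(m+1))^{k-1}} .
\]
Since $\E(m+1)\le2N\theta$, H\"older's inequality shows that the unconditional probability is at least $(\theta/2)^k/(2BN\theta)^{k-1}$. Inequality~\ref{eq:groups} and $\binom Nk\ge(N/k)^k$ now give $\E\Gamma\ge N\theta(20kB)^{-k}$. \done

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:bound}.} We use the thresholding argument of \citet{Trevisan2012}. For $t>0$ let $s^t:=\sign(f)\mathbf 1\{f^2>t\}$. Checking equal and opposite signs separately,
\[
\int_0^\infty|s^t_i+s^t_j|\,dt\le|f_i+f_j|\,(|f_i|+|f_j|).
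\]
Integrate Lemma~\ref{lem:signs} over $t$ and apply the Cauchy--Schwarz inequality:
\[
\eta N\Var v\le\Big(\E\sum_{\M}(f_i+f_j)^2\Big)^{1/2}(2N\Var v)^{1/2}.
\]
The expectation on the right equals $N(1+\rho)\Var v$. Hence $1+\rho\ge\eta^2/2$.

For $\gamma=1$ we have $k=5$ and $B=e^{O(d)}$. For $\gamma=2$ we have $k=8d+1$ and $B=e^{O(d\log(2d))}$. These give the two bounds. \done

\subsection{The Worst Case of Mahalanobis PM}\label{app:main}

We prove Theorem~\ref{thm:main}. Every matching satisfies $\sum_{\M}(f_i+f_j)^2\ge(\sum_if_i)^2/n$. Taking expectations gives $1+\rho\ge1/n$. The upper bounds follow from this, Theorem~\ref{thm:bound}, Equation~\ref{eq:ratio} and $R^2\le1$.

For the lower bounds, let $g\ge0$ be the largest integer with $81900g+1\le d$ and $2^{105g}\le n$. Then $g+1\ge ct$. If $g$ is too small for Theorem~\ref{thm:example}(b), then $t$ is bounded and the claim holds with a large $C$. Otherwise take the population of that theorem and $p_T=p_C=\mathbf 1\{x^{(1)}>0\}$. Here $R^2=1$, so the ratio is at least $2-4^{-g}$.

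On the finite support of the population, this model is the limit of the logistic models $\mathrm{expit}(\beta_1x^{(1)}+\beta_TW)$ as $\beta_1\to\infty$, for any fixed $\beta_T$. The matching does not depend on $\beta_1$, so the ratios converge too. \done

\subsection{Three Covariates Can Cost 27\%}\label{app:three}

We prove Theorem~\ref{thm:three} by reducing the optimal matching to a first-come, first-matched queue, of the kind studied by \citet{MBM2021}.

\paragraph{The population.} For $a\in\mathbb Z/6\mathbb Z$ let
\[
\boldsymbol u_a:=\big((-1)^a/10,\ \cos(\pi a/3),\ \sin(\pi a/3)\big).
\]
With probability $N^{-1/2}$ a subject is an anchor, uniform on $\{-1,+1\}^3$. Otherwise it is ordinary, with covariate vector $r\boldsymbol u_a$. Its \emph{direction} $a$ is uniform. Its \emph{radius} is $r=20^{-J}$, where $J$ is independent of $a$ and uniform on $\{N+1,\dots,N+N^3\}$. The sign of $x^{(1)}$ is fair. Call two directions \emph{compatible} if they differ by $0$ or $\pm1$.

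The ordinary subjects make a vanishing contribution to $Q$, so $Q/\sqrt N\to I$ in probability. Put $(\x,\x'):=\sqrt N\,\x^\top Q^{-1}\x'$. Minimizing the sum of squared distances is the same as maximizing the sum of these inner products over the pairs. With probability tending to one, all of the following hold.
\begin{itemize}
\item The radii are distinct, and there are at most $2\sqrt N$ anchors.
\item $(\boldsymbol u_a,\boldsymbol u_b)$ lies in $[1/4,5/4]$ for compatible directions, and in $[-5/4,-1/4]$ otherwise.
\item Each direction occurs at least nine times among the $\lfloor\sqrt N\rfloor$ ordinary subjects of least radius.
\item At most eight ordinary subjects are paired with anchors. Indeed, if two anchors at the same corner both had ordinary partners, exchanging partners would lower the cost.
\end{itemize}
Delete the ordinary subjects paired with anchors, and list the other ordinary subjects by decreasing radius.

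\paragraph{The optimal matching is greedy.} Let $i$ be the first subject in the list, and suppose there is a later subject compatible with $i$. Let $j$ be the first one. We claim $\langle i,j\rangle\in\M$. Otherwise $\M$ contains $\langle i,l\rangle$ and $\langle j,k\rangle$ for two other subjects $k,l$ in the list. Write $c_{ij}$ for the inner product of the direction vectors of $i$ and $j$. Switching to $\langle i,j\rangle$ and $\langle k,l\rangle$ gains
\[
r_ir_jc_{ij}+r_kr_lc_{kl}-r_ir_lc_{il}-r_jr_kc_{jk}.
\]
We have $r_k\le r_i/20$. If $l$ comes after $j$, then $r_l\le r_j/20$, and the gain is at least $r_ir_j(\frac14-\frac3{16})>0$. If $l$ comes before $j$, then $l$ is incompatible with $i$, and the gain is at least $r_i(r_j+r_l)(\frac14-\frac1{16})>0$. This proves the claim. Remove $i$ and $j$ and repeat, for as long as the first subject has a compatible successor.

Continue this greedy procedure to the end of the list, skipping any subject without a compatible successor. A queue produces the same pairs. Read the list in order, and pair each arrival with the earliest compatible subject who is waiting; if there is none, the arrival waits. Indeed, by induction on $j$, both procedures give subject $j$ to the earliest compatible predecessor that has no partner before $j$.

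Waiting subjects are mutually incompatible, so a waiting subject is taken by the next arrival of its own direction, if not sooner. A subject who is never paired is therefore the last of its direction, and is among the last $\sqrt N$ in the list. So the queue's pairs and $\M$ differ in $O(\sqrt N)$ pairs.

\paragraph{Counting concordant pairs.} A pair formed by the queue is concordant exactly when its two directions are equal. Suppose first that the arrivals have independent uniform directions. Up to symmetry, the set of waiting directions is then an irreducible Markov chain on five states. The table gives its transitions, with the number of the six directions that cause each one.
\begin{center}
\begin{tabular}{cllcc}
State & Waiting & Moves to & Concordant arrivals & Weight\\\hline
0 & none & 1 (six) & 0 & 15\\
1 & $a$ & 0 (three), 2 (two), 3 (one) & 1 & 30\\
2 & $a,a+2$ & 1 (five), 4 (one) & 2 & 12\\
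3 & $a,a+3$ & 1 (six) & 2 & 5\\
4 & $a,a+2,a+4$ & 2 (six) & 3 & 2
\end{tabular}
\end{center}
The weights satisfy detailed balance and sum to $64$. In stationarity, an arrival completes a concordant pair with probability
\[
\frac{30+24+10+6}{6\cdot64}=\frac{35}{192}.
\]

Before the deletions, the directions in order of radius are independent and uniform. Run the queue on any interval of that sequence, from any initial queue. By the Poisson equation for the five-state chain, the number of concordant pairs is $35/192$ times the length of the interval, plus a martingale with bounded increments, plus a bounded term. By Azuma's inequality and a union bound, with probability tending to one the error is $O(N^{2/3})$ for all intervals and all initial queues at once. The deletions cut the sequence into at most nine intervals. So the fraction of concordant pairs in $\M$ tends to $35/96$ in probability, and hence in mean.

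For $p_T=p_C=\mathbf 1\{x^{(1)}>0\}$ this gives $\rho\to2\cdot\frac{35}{96}-1=-\frac{13}{48}$ and $R^2=1$, so the ratio tends to $61/48$. Each population has finite support, on which $x^{(1)}\ne0$. For each $n$, a logistic model with large enough $\beta_1$ therefore has a ratio within $1/n$ of this model's. \done

\end{document}
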